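# The Collapse Threshold for Strongly Stable Matchings with Closures in Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kamiyama's strongly stable matching problem with closures, a hospital from a prescribed set may stay empty without taking part in a blocking pair. We ask how many hospitals have to close. This number is computable in polynomial time, and in a random market it jumps to *all* the hospitals at a sharp threshold. Our market has $m$ hospitals and $n=\Theta(m)$ doctors. Each doctor has a uniformly random complete list divided into ties of a fixed size $\ell$, and hospitals give doctors independent uniform grades on a scale with $k$ values. For fixed $k$, we determine a constant $\gamma_{\ell,k}<1$ with the following property. When every hospital may close, with high probability some stable matching matches every doctor if $\lim n/m<\gamma_{\ell,k}$, and the only stable matching is empty if $\lim n/m>\gamma_{\ell,k}$. These constants include the threshold $1/e$ for envy-free house allocation and the load thresholds of cuckoo hashing with at least three choices. We also locate the transition when $k\to\infty$ and $k=o(m/\ln^2 m)$.

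## 1 Introduction

We study one-to-one matchings between doctors and hospitals whose preferences may contain ties. With strict preferences, a stable matching always exists [9]. With ties, a matching is called strongly stable if no pair can deviate so that one member gains and the other does not lose. Such a matching need not exist [11].

Kamiyama [12] relaxed this notion by fixing a set $S$ of hospitals that are closed whenever they are unmatched. A closed hospital cannot block. He proved that the existence problem is NP-complete, and he found two tractable cases. One of them contains both strong stability and envy-free house allocation [10].

If $S$ contains every hospital, then a stable matching exists, because the empty matching is stable. This says nothing about whether closures give a useful matching. We therefore ask for the *closure number*, the minimum size of a set $S$ for which a stable matching exists. In particular, we ask when a market *collapses*, meaning that the empty matching is its only stable matching even though every hospital may close.

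We first show that the closure number can be computed in polynomial time (Theorem 1). Our main results concern a random market with $m$ hospitals and $n=\Theta(m)$ doctors. Doctors have uniformly random complete lists with ties of a fixed size $\ell$, and hospitals assign independent uniform grades from $k$ possible values. The following statements hold with high probability.

- For fixed $k$, there is an explicit constant $\gamma_{\ell,k}\in(0,1)$ such that every doctor can be matched if $\lim n/m<\gamma_{\ell,k}$, and the market collapses if $\lim n/m>\gamma_{\ell,k}$. We also find the closure number up to $o(m)$, for all but countably many values of $\lim n/m$ (Theorem 2).
- If $k\to\infty$ and $k=o(m/\ln^2m)$, then the same transition occurs when the fraction $(m-n)/m$ of spare hospitals is asymptotic to
$$\frac{\ln k}{2k}\quad(\ell=1),\qquad \sqrt{\frac{\ell-1}{k}}\quad(\ell\ge2)$$
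(Theorem 3).
- If $n\ge m$, then the market collapses for $k\le(1-\varepsilon)n/\ln n$, and it does not collapse for $k\ge(1+\varepsilon)n/\ln n$ (Corollary 1).

For $k=1$, these are results on envy-free house allocation, and the thresholds for $\ell=1,2,3$ are approximately $0.368$, $0.541$ and $0.918$ (Section 5.1). Thus ties in the doctors' lists help when hospitals are indifferent. By Theorem 3, they hurt when hospitals grade finely. We do not treat the critical windows.

**Related work.** The closest result is due to Manurangsi and Suksompong [16]. Improving a bound of Gan, Suksompong and Voudouris [10], they proved that envy-free house allocations appear at $m=en$ under random strict preferences. This is the threshold in the case $\ell=k=1$ of Theorem 2. To our knowledge, the thresholds for the other values of $\ell$ and $k$ are new.

Pittel [18] proved that strongly stable matchings without closures are unlikely to exist under random partial orders. Ashlagi, Kanoria and Leshno [2] studied imbalance in random markets with strict preferences, where the short side is always fully matched. Biró and Kiselgof [3] studied college admissions in which tied applicants are accepted or rejected together.

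Our algorithm reformulates the one in [12], which builds on Irving [11] and Manlove [15]. We describe it through the envy-free matchings in bipartite graphs of Aigner-Horev and Segal-Halevi [1]. Theorem 1 is an analogue of Kamiyama's theorem on deleting hospitals to obtain a super-stable matching [13], and it uses a similar count.

Generating proposals by independent draws goes back to Wilson [19] and Knuth [14]. For fixed $k$, we use the formula of Bordenave, Lelarge and Salez [4] for the matching number of a sparse graph. We obtain the number of held proposals by differentiating this formula, an idea familiar from area theorems in coding theory [17].

## 2 Problem Formulation

Let $G=(D,H;E)$ be a bipartite graph between a set $D$ of $n$ doctors and a set $H$ of $m$ hospitals. Each vertex has a weak order on its incident edges, and it prefers each of them to being unmatched. We describe the order of a hospital by giving each incident edge a positive integer *grade*. **Smaller grades are better.**

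Let $S\subseteq H$, and let $\sigma$ be a matching. Following [12], an edge $e=(d,h)\notin\sigma$ *blocks* $\sigma$ if the following conditions hold.

- The hospital $h$ is matched, or $h\notin S$.
- Both $d$ and $h$ weakly prefer $e$ to their situation in $\sigma$, and at least one of them strictly prefers it.

A matching with no blocking edge is *$S$-stable*. We call an $H$-stable matching simply *stable*. Every $S$-stable matching is stable. A matching is *$D$-perfect* if it matches every doctor.

The *closure number* $\kappa$ is the minimum of $|S|$ over all $S$ for which an $S$-stable matching exists. The market *collapses* if the empty matching is its only stable matching. When $G$ is complete and $D\ne\emptyset$, collapse implies $\kappa=m$.

In the *random market*, $G$ is complete. Each doctor orders $H$ uniformly at random and cuts this order into consecutive ties of size $\ell$, of which the last may be smaller. Each edge has a uniform grade in $[k]:=\{1,\dots,k\}$. All these choices are independent.

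In asymptotic statements, $\ell$ is fixed, $m\to\infty$ and $n=\Theta(m)$. An event holds *w.h.p.* if its probability tends to $1$. We write $o_p(m)$ for a random variable whose ratio to $m$ tends to $0$ in probability.

## 3 The Closure Number

In this section the instance is arbitrary. We treat each tie of each doctor as a separate object.

An *entry* is a pair consisting of a hospital and a grade, and an *offer* is a finite list of entries. Thus each tie of a doctor is an offer. For a finite family $A$ of offers, we use the following notation.

- $\Gamma(A)$ is the set of hospitals that occur in $A$.
- An entry of $A$ is *best* if no entry of $A$ at the same hospital has a smaller grade.
- $L(A)$ is the bipartite graph between $A$ and $H$ that joins $a$ to $h$ when $a$ has a best entry at $h$.
- $C(A)$ is the set of offers covered by every maximum matching of $L(A)$, and $c(A):=|C(A)|$.

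A matching $M$ of $L(A)$ is *envy-free* if it covers every offer adjacent to a hospital that it covers. Part (i) of the next lemma is essentially contained in [1].

**Lemma 1.**

(i) Some envy-free matching of $L(A)$ covers every offer in $C(A)$, and no envy-free matching covers an offer outside $C(A)$. In particular, an offer that is the only neighbor of some hospital belongs to $C(A)$.

(ii) If $A\subseteq B$, then $C(B)\cap A\subseteq C(A)$. Hence $c(B)\le c(A)+|B\setminus A|$.

*Proof.* Take a maximum matching $M$, and let $N$ be the set of offers reachable from uncovered offers by alternating paths. Switching along such a path shows that $N\cap C(A)=\emptyset$. Since there is no augmenting path, $M$ matches every neighbor of $N$ into $N$. Thus the edges of $M$ at $A\setminus N$ form an envy-free matching that covers $C(A)$.

Now let $M'$ be any envy-free matching, and let $A'$ be the set of offers it covers. In any maximum matching, replacing the edges at $A'$ by $M'$ gives a matching. So the maximum matching already covers $A'$, and $A'\subseteq C(A)$. This proves (i).

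For (ii), restrict to $A$ an envy-free matching of $L(B)$ that covers $C(B)$. At each hospital that remains covered, the best grade is the same in $A$ and in $B$. Therefore the restriction is an envy-free matching of $L(A)$, and (i) applies. ∎

For a matching $\sigma$ in $G$, let $A_\sigma$ consist of all the ties that their doctors weakly prefer to their situation in $\sigma$. We regard $\sigma$ as a matching between $A_\sigma$ and $H$ by replacing each matched doctor with the tie containing her edge.

**Lemma 2.** A matching $\sigma$ is $S$-stable if and only if it is an envy-free matching of $L(A_\sigma)$ and $S$ contains every unmatched hospital of $\Gamma(A_\sigma)$.

*Proof.* Only edges in the ties of $A_\sigma$ can block. Let $e=(d,h)\notin\sigma$ be such an edge. If $h$ is unmatched, then $e$ blocks exactly when $h\notin S$.

Suppose that $h$ is matched by an edge $f$. If the tie of $e$ is covered, then $d$ is indifferent, and $e$ blocks exactly when its grade is smaller than that of $f$. Otherwise $d$ strictly prefers $e$, and $e$ blocks exactly when its grade is at most that of $f$. Hence no edge at $h$ blocks if and only if $f$ is best and all the neighbors of $h$ in $L(A_\sigma)$ are covered. ∎

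Given a family $A$ of ties, call a doctor *free* if none of her ties belongs to $C(A)$.

> **Algorithm 1.**
> 1. Set $A:=\emptyset$.
> 2. While some free doctor has a tie outside $A$, choose any such doctor and add her most preferred such tie to $A$.
> 3. Output the matching $\mu$ given by an envy-free matching of $L(A)$ that covers $C(A)$.

**Lemma 3.** Throughout Algorithm 1, there are exactly $n-c(A)$ free doctors, and $A\subseteq A_\sigma$ for every stable matching $\sigma$. At the end, $\mu$ is a stable matching and $A_\mu=A$.

*Proof.* By Lemma 1(ii), a tie in $A\setminus C(A)$ never returns to $C(A)$. Thus only the latest tie of a doctor can belong to $C(A)$. This gives the number of free doctors.

Suppose that $A\subseteq A_\sigma$ and that $d$ is free. If $\sigma$ matched $d$ within a tie of $A$, then Lemmas 1 and 2 would put this tie in $C(A_\sigma)\cap A\subseteq C(A)$, a contradiction. So the next tie of $d$ belongs to $A_\sigma$.

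At the end, each doctor either is matched within her latest tie or has all her ties in $A$. Hence $A_\mu=A$, and $\mu$ is stable by Lemma 2. ∎

**Theorem 1.** For the final family $A$ of Algorithm 1, we have $\kappa=|\Gamma(A)|-c(A)$. In particular, $\kappa$ is computable in polynomial time.

*Proof.* By Lemma 2, $\kappa$ is the minimum of $|\Gamma(A_\sigma)|-|\sigma|$ over all stable matchings $\sigma$. Lemma 3 gives $A_\mu\subseteq A_\sigma$. Its proof also shows that a doctor who is free at the end is unmatched in $\sigma$, so $|\sigma|\le|\mu|$. Thus $\mu$ attains the minimum. The algorithm has at most $|E|$ iterations, and each needs one maximum matching computation. ∎

## 4 Useful Lemmas

We now turn to the random market. In this section we assume $k=o(m)$. We reduce the analysis of Algorithm 1 to that of a sequence of independent offers.

A *random offer* consists of $\ell$ independent uniform entries from $H\times[k]$. Give each doctor an infinite stack of independent random offers. Reading down her stack, discard an offer if it contains a hospital twice, or if it shares a hospital with an offer that she has already retained. The retained offers are her ties, in order. If fewer than $\ell$ hospitals remain, they form her last tie and receive fresh grades. This construction produces the random market.

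Put $\Delta:=\lceil\sqrt{km}\,\rceil$, so that $k=o(\Delta)$ and $\Delta=o(m)$. We run Algorithm 1 as follows. At each step, the first free doctor who has made fewer than $\Delta$ draws takes the next offer from her stack. She adds it to $A$ unless it is discarded. We stop when there is no such doctor, and we let $\tau$ be the total number of draws.

Let $a_1,a_2,\dots$ be the offers drawn, continued after step $\tau$ by fresh random offers that are never discarded. This is a sequence of independent random offers. Put $I_s:=\{a_1,\dots,a_s\}$, and let $A_s$ consist of the members of $I_s$ that are not discarded. For $s\le\tau$, the family $A_s$ is a state of Algorithm 1. At step $\tau$ every free doctor has made $\Delta$ draws, so
$$n-c(A_\tau)\le\tau/\Delta.\tag{1}$$

Given the past, the $i$th draw of a doctor is discarded with probability at most $\ell^2i/m$. In particular, the following property holds with $\eta:=\ell^2\Delta/m=o(1)$.

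**(T)** Whether $a_u$ is discarded is determined by $a_1,\dots,a_{u-1}$ and the hospitals of $a_u$. Given $a_1,\dots,a_{u-1}$, this event has probability at most $\eta$.

We write $s(x):=\lceil xkm/\ell\rceil$. After $s(x)$ draws, each pair in $H\times[k]$ has occurred about $x$ times on average.

**Lemma 4.** Suppose that for every constant $X$, w.h.p. $n-c(A_s)>s/\Delta$ for all $s\le s(X)$. Then the maximum size of a stable matching is $o_p(m)$. If also $k\le(1-\varepsilon)n/\ln n$ for a constant $\varepsilon\in(0,1)$, then the market collapses w.h.p.

*Proof.* Fix $\beta\in(0,1)$, and put $T:=s(8\ell/\beta)$. By (1), w.h.p. $\tau>T$.

Let $W$ be a set of at least $\beta m$ hospitals. The number of offers in $I_T$ whose first entry lies in $W\times\{1\}$ is binomial with mean at least $8m$. By the Chernoff bound, it is less than $4m$ with probability at most $e^{-m}$. So w.h.p. it is at least $4m$ for every such $W$. By (T), the expected number of discarded offers in $I_T$ whose first grade is $1$ is at most $\eta T/k=o(m)$. Thus w.h.p., for every such $W$, more than $m$ offers in $A_T$ have an entry in $W\times\{1\}$.

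An entry of grade $1$ is always best. If a stable matching covered $W$, then by Lemmas 2 and 3 it would cover all these offers, which is impossible. This proves the first assertion.

Next, let $\sigma$ be a fixed matching with $j$ edges. If $\sigma$ is stable, then every matched hospital strictly prefers its partner to all the $n-j$ unmatched doctors. These events are independent for different hospitals, and each has probability
$$\frac1k\sum_{i=1}^k\Bigl(1-\frac ik\Bigr)^{n-j}\le\frac1{k\,(e^{(n-j)/k}-1)}.$$
There are at most $(mn)^j$ choices of $\sigma$. Put $y:=n/k\ge(\ln n)/(1-\varepsilon)$. The expected number of stable matchings with between $1$ and $\varepsilon n/2$ edges is at most
$$\sum_{j\ge1}\Bigl(\frac{my}{e^{(1-\varepsilon/2)y}-1}\Bigr)^j=o(1).$$
The first assertion excludes larger stable matchings. ∎

**Lemma 5.** Let $x=x(m)>0$ be bounded, and suppose that $(1+kx)\ln m=o(\Delta)$. Then w.h.p. every doctor makes $O((1+kx)\ln m)$ of the first $s(x)$ draws. If moreover $c(A_{s(x)})>n$ w.h.p., then w.h.p. $\tau<s(x)$, no doctor is free at step $\tau$, and $\mu$ is $D$-perfect.

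*Proof.* Put $s:=s(x)$, $r:=\min\{k,\lceil1/x\rceil\}$ and $\theta:=r/k$. Then $\theta\ge1/(1+kx)$ and $\theta s=O(m)$. Call an entry *good* if its grade is at most $r$.

There is a constant $\beta>0$ such that $(1-\theta/m)^{\ell s}\ge2\beta$. Let $V_u$ be the set of hospitals with no good entry in $I_u$. The events $h\in V_s$ are pairwise negatively correlated, so Chebyshev's inequality gives $|V_s|\ge\beta m$ w.h.p.

Suppose that a doctor draws $a_u$, where $u\le s$ and $|V_{u-1}|\ge\beta m$. Consider the event that

- $a_u$ is not discarded, and its first entry is good and lies at a hospital $h\in V_{u-1}$;
- none of $a_{u+1},\dots,a_s$ has a good entry at $h$.

By (T), its conditional probability is at least $\theta(\beta-\eta)\cdot2\beta\ge\theta\beta^2$ for large $m$. On this event, $a_u$ is the only neighbor of $h$ in $L(A_v)$ for $u\le v\le s$. By Lemma 1(i), the doctor does not draw again up to step $s$.

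By induction, the probability that a given doctor makes more than $i$ draws at steps $u\le s$ with $|V_{u-1}|\ge\beta m$ is at most $(1-\theta\beta^2)^i$. Taking $i=\lceil2\ln m/(\theta\beta^2)\rceil$ and summing over the doctors proves the first assertion.

Finally, Lemma 3 gives $c(A_u)\le n$ for $u\le\tau$. So $c(A_s)>n$ implies $\tau<s$. W.h.p. no doctor has made $\Delta$ draws by then, and hence the process stopped because no doctor was free. ∎

## 5 A Fixed Number of Grades

In this section $k$ is a constant. For $x>0$ and $z\ge0$, define
$$q=q(x):=\frac1k\sum_{i=0}^{k-1}e^{-ix},\qquad
F_x(z):=\frac x\ell\Bigl(1-(1-qe^{-z})^\ell\Bigr)+q\bigl(1-(1+z)e^{-z}\bigr).$$
Then
$$F_x'(z)/q=e^{-z}\bigl(z-x(1-qe^{-z})^{\ell-1}\bigr).\tag{2}$$
This derivative is nonpositive at $0$ and positive for $z>x$. Hence $F_x$ has a minimizer, and every minimizer lies in $[0,x]$ and satisfies
$$z=x(1-qe^{-z})^{\ell-1}.\tag{3}$$
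Let $z(x)$ be the smallest minimizer, and call $x$ *regular* if the minimizer is unique. The threshold is defined by
$$\Phi(x):=\frac{kx}\ell\Bigl(1-\bigl(1-qe^{-z(x)}\bigr)^\ell\Bigr),\qquad
\gamma_{\ell,k}:=\sup_{x>0}\Phi(x).$$

**Lemma 6.** The function $z(x)$ is nondecreasing, and all but countably many $x$ are regular. The function $\Phi$ is left-continuous and tends to $0$ as $x\to\infty$.

*Proof.* Since $q$ is nonincreasing, the right side of (2) is strictly decreasing in $x$ for each $z>0$. Let $x<x'$, and let $z$ and $z'$ minimize $F_x$ and $F_{x'}$, respectively. If $z'<z$, then the integral of (2) over $[z',z]$ is nonpositive for $x$ and nonnegative for $x'$, which is impossible. Thus $z\le z'$. It follows that $z(x)$ is nondecreasing and jumps at every point that is not regular.

By continuity, the left limit of $z(\cdot)$ at $x$ minimizes $F_x$. It is at most $z(x)$, so it equals $z(x)$. Hence $\Phi$ is left-continuous.

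For large $x$, (2) gives $F_x(1)<F_x(0)$. By monotonicity, there is $z_0>0$ such that $z(x)\ge z_0$ for all large $x$. Then (3) gives $z(x)\ge x(1-e^{-z_0})^{\ell-1}$, and so $\Phi(x)\le kxe^{-z(x)}\to0$. ∎

The next lemma identifies $\Phi$ as the number of held offers per hospital. It is proved in Section 5.2.

**Lemma 7.** For every regular $x$, we have $c(A_{s(x)})=\Phi(x)m+o_p(m)$.

**Theorem 2.** Let $\ell$ and $k$ be fixed, and let $n/m\to\rho\in(0,\infty)$. Then $0<\gamma_{\ell,k}<1$, and the following statements hold.

(i) If $\rho<\gamma_{\ell,k}$, then w.h.p. there is a $D$-perfect stable matching.

(ii) If $\rho>\gamma_{\ell,k}$, then w.h.p. the market collapses, and so $\kappa=m$.

(iii) For all but countably many $\rho<\gamma_{\ell,k}$, we have $\kappa=(1-e^{-kx_\rho}-\rho)m+o_p(m)$, where $x_\rho:=\inf\{x:\Phi(x)>\rho\}$.

*Proof.* By (T), only $o_p(m)$ offers in $I_{s(x)}$ are discarded. Hence
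$$|\Gamma(A_{s(x)})|=(1-e^{-kx})m+o_p(m).\tag{4}$$
Since $c(A)\le|\Gamma(A)|$, Lemmas 6 and 7 give $0<\Phi(x)\le1-e^{-kx}$ for all $x$. As $\Phi$ vanishes at infinity, $0<\gamma_{\ell,k}<1$.

Suppose that $\rho<\gamma_{\ell,k}$. By Lemma 6, there are regular points $x$ arbitrarily close to $x_\rho$ with $\Phi(x)>\rho$. For each of them, Lemmas 5 and 7 show that w.h.p. $\mu$ is $D$-perfect and $\tau<s(x)$. This proves (i).

Put $\Phi^*(X):=\sup_{x\le X}\Phi(x)$. Apply Lemma 7 at a sufficiently fine finite set of regular points in $(0,X]$. Between these points, use $c(A_{s'})\le c(A_s)+s'-s$ for $s\le s'$, which follows from Lemma 1(ii). For every $\delta>0$, we obtain w.h.p.
$$\max_{s\le s(X)}c(A_s)\le(\Phi^*(X)+\delta)m.\tag{5}$$
Since $s(X)/\Delta=o(m)$, (5) and Lemma 4 prove (ii).

The function $\Phi^*$ is nondecreasing, so only countably many values are taken by it on nondegenerate intervals. If $\rho$ is not such a value, then $\Phi^*(X)<\rho$ for every $X<x_\rho$. By (1) and (5), w.h.p. $\tau>s(X)$. Together with the proof of (i), this gives $\tau=s(x_\rho)+o_p(m)$. Theorem 1 and (4) now prove (iii). ∎

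### 5.1 Envy-free house allocation and cuckoo hashing

We evaluate the threshold in several cases. If $\ell=1$, then (3) gives $z(x)=x$, and
$$\gamma_{1,k}=\max_{x>0}\;x\,(e^{-x}+e^{-2x}+\dots+e^{-kx}).$$
For example, $\gamma_{1,1}=1/e$ and $\gamma_{1,2}\approx0.522$.

If $k=1$, then the $D$-perfect stable matchings are exactly the envy-free house allocations [12, Section 5.1]. So $\gamma_{1,1}=1/e$ is the threshold of [16], and $\gamma_{\ell,1}$ is the corresponding threshold for lists with ties. Here $q=1$.

For $\ell=2$, we have $z(x)=0$ when $x\le1$, and $z(x)$ is the positive root of (3) when $x>1$. Therefore
$$\gamma_{2,1}=\max_{z>0}\frac{z(2-e^{-z})}{2(e^z-1)}\approx0.541.$$

For $\ell\ge3$, we claim that $\gamma_{\ell,1}$ equals
$$t_\ell:=\min_{z>0}\frac{1-(1+z)e^{-z}}{(1-e^{-z})^\ell}.$$
This is the load threshold of cuckoo hashing with $\ell$ choices [6, 7, 8].

The definition of $F_x$ shows that $z(x)=0$ exactly when $x/\ell\le t_\ell$, and in that range $\Phi(x)=x/\ell$. For larger $x$, write $z=z(x)$. The inequality $F_x(z)<F_x(0)$ and (3) give
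$$\ell<\frac{z(e^z-1)}{e^z-1-z}<z+2,$$
so $z>1$. Also by (3),
$$\Phi(x)=\frac{ze^{-z}}\ell\sum_{i=0}^{\ell-1}(1-e^{-z})^{-i},$$
which decreases in $z$ for $z>1$. Thus $\Phi$ is nonincreasing for $x>\ell t_\ell$. Since $\Phi(x)\le x/\ell$ everywhere, the claim follows.

In particular, $\gamma_{3,1}\approx0.918$. A numerical evaluation gives $\gamma_{3,2}\approx0.68$, so a finer scale of grades can lower the threshold.

### 5.2 Proof of Lemma 7

We first state the result that we use from [4]. Let $\varphi_a$ and $\varphi_b$ be probability generating functions with finite positive means, and put $\pi:=\varphi_b'(1)/(\varphi_a'(1)+\varphi_b'(1))$. Consider the Galton–Watson tree whose generations alternate between types $a$ and $b$, and whose root has type $a$ with probability $\pi$. A root of type $i$ has offspring generating function $\varphi_i$. Every other vertex of type $i$ has offspring generating function $\varphi_i'/\varphi_i'(1)$.

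Let $\nu$ denote the matching number. By [4, Theorem 3], if finite graphs $G_m$ converge to this tree in the local weak sense, then $\nu(G_m)/|V(G_m)|$ tends to
$$\pi\Bigl(1-\max_{0\le y\le1}\Bigl[\varphi_a\Bigl(1-\frac{\varphi_b'(1-y)}{\varphi_b'(1)}\Bigr)-\frac{\varphi_a'(1)}{\varphi_b'(1)}\bigl(1-\varphi_b(1-y)-y\varphi_b'(1-y)\bigr)\Bigr]\Bigr).\tag{6}$$
By passing to subsequences, the same holds in probability for random graphs that converge locally in probability.

Fix a regular $x$, and put $s:=s(x)$, $t:=kx/\ell$ and $z:=z(x)$. For $\alpha,\beta\in(0,1]$, obtain $L_{\alpha,\beta}$ from $L(A_s)$ by independently keeping each offer with probability $\alpha$ and each hospital with probability $\beta$. Best entries are not recomputed after these deletions.

**Claim 1.** We have $\nu(L_{\alpha,\beta})=R(\alpha,\beta)m+o_p(m)$, where
$$R(\alpha,\beta):=\min_{0\le w\le x}\Bigl[\alpha t\bigl(1-(1-\beta qe^{-w})^\ell\bigr)+\beta kq\bigl(1-(1+w)e^{-w}\bigr)\Bigr].$$

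*Proof.* The graphs $L(A_s)$ and $L(I_s)$ have the same edges except at the $o_p(m)$ hospitals that occur in discarded offers. So we may work with $L(I_s)$.

The incidence graph of $I_s$ is that of a sparse random hypergraph, with independent grades on its edges. It converges locally in probability to the usual branching process. In this process, each offer has $\ell$ entries. Each hospital has an independent $\mathrm{Poisson}(x)$ number of entries of each grade, apart from the entry through which it was reached.

Whether an entry is best is decided at its hospital. In the limit, an entry with a uniform grade is best with probability $q$. Given that it is best, the number of further best entries at that hospital is $\mathrm{Poisson}(x)$, whatever its grade. The decisions at different hospitals of an offer are independent. After the deletions, the local limit is therefore the tree described above, with offers as type $a$ and
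$$\varphi_a(1-y)=(1-\beta qy)^\ell,\qquad 1-\varphi_b(1-y)=\sum_{i=0}^{k-1}e^{-ix}(1-e^{-\alpha xy})=kq(1-e^{-\alpha xy}).$$

There are $\alpha tm+o_p(m)$ offers, and they form a fraction tending to $\pi$ of the vertices. Substituting $w=\alpha xy$ in (6) gives the stated expression, with the minimum taken over $[0,\alpha x]$. The expression increases for $w\ge\alpha x$, so we may take the minimum over $[0,x]$. ∎

Call a hospital *essential* in a graph if every maximum matching covers it.

**Claim 2.** We have $c(A_s)\le\Phi(x)m+o_p(m)$. The number of essential hospitals of $L(I_s)$ is at most $kq(1-e^{-z})m+o_p(m)$.

*Proof.* Deleting $i$ offers of $C(A_s)$ lowers the matching number by $i$. Indeed, a matching that avoids them can be augmented to a maximum matching, and each augmentation covers only one new offer. Consequently
$$(1-\alpha)c(A_s)\le\bigl(R(1,1)-R(\alpha,1)\bigr)m+o_p(m).$$
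At $\alpha=\beta=1$, the expression defining $R$ is $kF_x(w)$, whose unique minimizer is $z$. The left partial derivatives of $R$ at $(1,1)$ can therefore be computed with $w=z$ held fixed. The derivative in $\alpha$ is $\Phi(x)$. Letting $\alpha\uparrow1$ proves the first assertion.

The same argument applies to the hospitals of $L(I_s)$. By (3), the derivative in $\beta$ is
$$kxqe^{-z}(1-qe^{-z})^{\ell-1}+kq\bigl(1-(1+z)e^{-z}\bigr)=kq(1-e^{-z}).\qquad∎$$

We obtain the lower bound on $c(A_s)$ from the upper bound on essential hospitals. Call a pair $(h,g)\in H\times[k]$ *favorable* if one of the following conditions holds.

(a) Every entry of $I_s$ at $h$ has grade greater than $g$.

(b) The best grade of $I_s$ at $h$ is $g$, and $h$ is not essential in $L(I_s)$.

There are $kqm+o_p(m)$ pairs $(h,g)$ for which $I_s$ has no entry at $h$ with grade less than $g$. All of them are favorable, except for one pair at each essential hospital. By Claim 2, at least $kqe^{-z}m-o_p(m)$ pairs are favorable.

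If $a_{s+1}$ has an entry of type (a), then it belongs to $C(I_{s+1})$ by Lemma 1(i). If it has none, then $L(I_{s+1})$ is obtained from $L(I_s)$ by adding one vertex. An entry of type (b) then raises the matching number, so again $a_{s+1}\in C(I_{s+1})$. Hence
$$\Pr[a_{s+1}\in C(I_{s+1})]\ge1-(1-qe^{-z})^\ell-o(1).$$

The offers are exchangeable, so $\mathbb E\,c(I_{s+1})\ge(\Phi(x)-o(1))m$. By Lemma 1(ii) and (T), the same bound holds for $\mathbb E\,c(A_s)$. Since $0\le c(A_s)\le m$, this bound and Claim 2 prove Lemma 7. ∎

## 6 A Growing Number of Grades

In this section $k\to\infty$. The number of spare hospitals at the threshold is now $o(m)$, so the estimate in Lemma 7 is too coarse. Define
$$(\psi,\Lambda):=\begin{cases}\bigl(\frac{\ln k}{2k},\ \ln k\bigr)&\text{if }\ell=1,\\[2mm] \bigl(\sqrt{(\ell-1)/k},\ \sqrt{(\ell-1)k}\bigr)&\text{if }\ell\ge2,\end{cases}
\qquad f(x):=\frac{x^2}{2(e^x-1)},$$
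with $f(0):=0$. In both cases $\psi=\Theta(\Lambda/k)$.

These values have a simple origin. Suppose that each hospital has received about $\lambda$ entries, where $1\ll\lambda\ll k$. Hospitals are wasted in three ways.

- A fraction about $e^{-\lambda}$ have no entry.
- A fraction about $\lambda/(2k)$ have two best entries.
- A fraction about $(\ell-1)/(2\lambda)$ are lost because one offer is best at two hospitals.

The sum is asymptotically smallest at $\lambda=\Lambda$, where it is about $\psi$. The next two lemmas make this precise. Lemma 8 is proved in Section 7.

**Lemma 8.** Let $k\to\infty$ and $k=o(m)$, and fix $\varepsilon>0$ and $X\ge1$. W.h.p., for all $s\le s(X)$,
$$m-c(A_s)\ge(1-\varepsilon)\,m\max\Bigl\{\psi,\ f\Bigl(\frac{\ell s}{km}\Bigr)\Bigr\}.$$
The same holds with $I_s$ in place of $A_s$.

**Lemma 9.** Let $k\to\infty$ and $k=o(m/\ln^2m)$, and put $s:=s(\Lambda/k)$. Then $(m-c(A_s))/(\psi m)\to1$ in probability.

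*Proof.* We first consider $I_s$, which has $N:=\ell s=\Lambda m+O(1)$ entries. Let $U$ count the hospitals with no entry, and let $T$ count those with at least two best entries. Let $Q$ count the pairs of entries in a common offer such that each is the only best entry at its hospital.

Exactly $m-U-T$ hospitals have a unique best entry. These entries lie in at least $m-U-T-Q$ distinct offers, all of which belong to $C(I_s)$ by Lemma 1(i). So $m-c(I_s)\le U+T+Q$. We have $\mathbb EU\le me^{-\Lambda}=o(\psi m)$, and
$$\mathbb ET\le\frac m{(km)^2}\binom N2\sum_{i=0}^{k-1}\Bigl(1-\frac i{km}\Bigr)^{N-2}\le(1+o(1))\frac{\Lambda m}{2k},$$
$$\mathbb EQ\le\frac s{k^2}\binom\ell2\sum_{i,i'=1}^k\Bigl(1-\frac{i+i'}{km}\Bigr)^{N-\ell}\le(1+o(1))\frac{(\ell-1)m}{2\Lambda}.$$
Thus the nonnegative variable $(m-c(I_s))/(\psi m)$ has mean at most $1+o(1)$. By Lemma 8, it is w.h.p. at least $1-\varepsilon$ for each $\varepsilon>0$. Hence it tends to $1$ in probability.

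Lemma 8 also gives the lower bound for $A_s$. By Lemma 1(ii), it remains to show that only $o_p(\psi m)$ offers of $C(I_s)$ are discarded.

Match the offers of $C(I_s)$ to distinct hospitals along best entries, and put $r:=\lceil(k\ln k)/\Lambda\rceil$. The expected number of hospitals with no entry of grade at most $r$ is at most $m/k=o(\psi m)$. So it suffices to count discarded offers that have an entry of grade at most $r$.

By Lemma 5, w.h.p. every doctor makes $O(\Lambda\ln m)$ of the first $s$ draws. Each draw within this bound is discarded with conditional probability $O(\Lambda\ln m/m)$, independently of its grades. The expected number of such draws that are discarded and have an entry of grade at most $r$ is
$$O\Bigl(s\cdot\frac{\Lambda\ln m}m\cdot\frac rk\Bigr)=O(\Lambda\ln^2m)=o(\psi m).\qquad∎$$

**Theorem 3.** Let $\ell$ be fixed, $k\to\infty$ and $n=\Theta(m)$. For every constant $\varepsilon\in(0,1)$, the following statements hold.

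(i) If $k=o(m/\ln^2m)$ and $m-n\ge(1+\varepsilon)\psi m$, then w.h.p. there is a $D$-perfect stable matching.

(ii) If $k=o(m)$ and $m-n\le(1-\varepsilon)\psi m$, then the maximum size of a stable matching is $o_p(m)$. If also $k\le(1-\varepsilon)n/\ln n$, then w.h.p. the market collapses.

(iii) If $k\ge(1+\varepsilon)n/\ln n$, then w.h.p. the market does not collapse.

*Proof.* Statement (i) follows from Lemmas 5 and 9.

For (ii), fix $X\ge1$ and write $x:=\ell s/(km)$. Lemma 8, applied with $\varepsilon/2$, shows that w.h.p.
$$n-c(A_s)\ge\tfrac\varepsilon2\,m\max\{\psi,f(x)\}\qquad\text{for all }s\le s(X).$$
The ratio $f(x)/x$ is bounded away from $0$ on $(0,X+1]$, whereas $s/\Delta=xm\cdot k/(\ell\Delta)$ and $k/\Delta\to0$. Thus Lemma 4 applies.

For (iii), observe that if a hospital strictly prefers one doctor to all others, then this single edge is a stable matching. The hospitals have this property independently, each with probability
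$$\frac nk\sum_{i=1}^k\Bigl(1-\frac ik\Bigr)^{n-1}.$$
If $k\le n$, then the term $i=1$ contributes at least $n^{-1/(1+\varepsilon)-o(1)}$. If $k>n$, then the terms with $i\le k/n$ contribute at least $1/(2e)$. In both cases, w.h.p. some hospital has the property. ∎

**Corollary 1.** Let $\ell$ be fixed, let $m\le n=O(m)$, and let $k=k(m)$ be arbitrary. For every constant $\varepsilon\in(0,1)$, the market collapses w.h.p. if $k\le(1-\varepsilon)n/\ln n$, and w.h.p. it does not collapse if $k\ge(1+\varepsilon)n/\ln n$.

*Proof.* By passing to subsequences, we may assume that $n/m$ converges and that $k$ either is constant or tends to infinity. Apply Theorem 2, where $\gamma_{\ell,k}<1$, or Theorem 3. ∎

## 7 Proof of Lemma 8

The proof uses only property (T) of the discarding rule. It therefore also applies when nothing is discarded, which gives the assertion about $I_s$.

For a family $A$ of offers, we count three kinds of obstruction in $L(A)$.

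- $U(A)$ is the number of isolated hospitals.
- $P(A)$ is the number of offers that are the only neighbor of at least two hospitals.
- $J(A)$ is the number of hospitals that are the only neighbor of at least two offers.

An envy-free matching misses every hospital counted by $U$ or $J$. For each offer counted by $P$, it also misses an adjacent hospital of degree one. These hospitals are distinct, so Lemma 1(i) gives
$$m-c(A)\ge U(A)+P(A)+J(A).\tag{7}$$

We shall use the following standard fact.

**(D)** Let $E_v$ be an event determined by $a_1,\dots,a_v$, whose probability given $a_1,\dots,a_{v-1}$ is at most a deterministic number $\pi_v$. If $M\ge\sum_v\pi_v$, then more than $2M$ of these events occur with probability at most $1/M$.

Indeed, their number is stochastically dominated by a sum of independent Bernoulli variables, and Chebyshev's inequality applies.

Fix a small $\delta>0$. Constants in $O(\cdot)$ may depend on $\ell$ and $X$, and those in $O_\delta(\cdot)$ may also depend on $\delta$. For a step $s$, write $\lambda:=\ell s/m$ and $x:=\lambda/k$.

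Put $\lambda_{\min}:=(1-\delta)\ln k$ if $\ell=1$, and $\lambda_{\min}:=(\ln k)/3$ otherwise. Let $s_{\min}:=s(\lambda_{\min}/k)$. By negative correlation and Chebyshev's inequality, w.h.p. every $s\le s_{\min}$ satisfies
$$U(A_s)\ge U(I_{s_{\min}})\ge\tfrac12me^{-\lambda_{\min}}.$$
We have $\psi=o(e^{-\lambda_{\min}})$, and $f(x)=O(\psi)$ in this range. So the required inequality holds for $s\le s_{\min}$.

Cover the remaining steps by consecutive *windows* $[s_0,s_1]$, where $s_1=\lceil(1+\delta)s_0\rceil$. Within a window, let $\lambda_0,x_0$ and $\lambda_1,x_1$ be the values of $\lambda,x$ at the endpoints. Put
$$r:=\lceil\ln(1/\delta)/x_0\rceil,\qquad\theta:=r/k=O_\delta(1/\lambda_0)=o(1).$$
Call an entry *good* if its grade is at most $r$. All the $o(\cdot)$ estimates below are uniform over the windows.

We first find obstructions among the independent offers that persist throughout a window.

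- Let $Z$ count the hospitals that have exactly two best entries in $I_{s_1}$, where these entries are good and lie in different offers of $I_{s_0}$.
- Let $Y$ count the offers of $I_{s_0}$ that have exactly two good entries, each of which is the only best entry of $I_{s_1}$ at its hospital.

We use $Y$ only when $\ell\ge2$ and $\lambda_0\le k^{2/3}$.

**Claim 3.** For every step $s$ in the window,
$$\mathbb EZ\ge(1-O(\delta))\,mf(x),\qquad\mathbb EY\ge(1-O(\delta))\frac{(\ell-1)m}{2\lambda}.$$
Moreover, $\operatorname{Var}Z=O_\delta(\mathbb EZ)$ and $\operatorname{Var}Y=O_\delta(\mathbb EY)$.

*Proof.* Summing over the grades of the distinguished entries gives
$$\mathbb EZ=\frac{m\ell^2}{(km)^2}\binom{s_0}2\sum_{i=1}^r\Bigl(1-\frac i{km}\Bigr)^{\ell s_1-2}
=(1+o(1))\frac{mx_0^2}2\cdot\frac{1-e^{-rx_1}}{e^{x_1}-1}$$
and
$$\begin{aligned}\mathbb EY&=\frac{s_0}{k^2}\binom\ell2(1-\theta)^{\ell-2}\Bigl(1-\frac1m\Bigr)\sum_{i,i'=1}^r\Bigl(1-\frac{i+i'}{km}\Bigr)^{\ell(s_1-1)}\\
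&=(1+o(1))\frac{(\ell-1)\lambda_0m}2\Bigl(\frac{1-e^{-rx_1}}{k(e^{x_1}-1)}\Bigr)^2.\end{aligned}$$
Here $e^{-rx_1}\le\delta$ and $x_1/x_0=1+\delta+o(1)$. When $Y$ is used, $x_1=o(1)$. The bounds on the means follow.

Let $Z_u$ be the value of $Z$ after $a_u$ is resampled. The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_{u\le s_1}\mathbb E[(Z-Z_u)_+^2]$.

Each counted object involves at most two offers and two hospitals. Resampling $a_u$ destroys it only if $a_u$ is one of these offers, or if the new offer has a good entry at one of these hospitals. So one resampling destroys at most $2\ell$ objects. For a given object, the sum over $u$ of the probabilities of destruction is at most $2+2\ell s_1\theta/m=O_\delta(1)$. This proves the bound on $\operatorname{Var}Z$, and the same argument applies to $Y$. ∎

An offer counted by $Y$ contributes to $P(A_s)$ throughout the window unless it is discarded. By (T), the conditional probability that a draw is discarded and has two good entries is at most $\eta\ell^2\theta^2$. Furthermore, $s_0\eta\ell^2\theta^2=o(m/\lambda_0)$. By (D), Claim 3 and Chebyshev's inequality,
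$$P(A_s)\ge(1-O(\delta))\frac{(\ell-1)m}{2\lambda}\quad\text{throughout the window},\tag{8}$$
except with probability $O_\delta(\lambda_0/m)$.

To pass from $Z$ to $J$, we must also control the other entries of the two offers. Call a pair $(h,g)$ *live at step $v$* if $A_{v-1}$ has no entry at $h$ with grade less than $g$. Let $p_v$ be the fraction of pairs in $H\times[k]$ that are live at step $v$. It is nonincreasing in $v$.

Choose $\omega\to\infty$ with $\omega=o(\ln k)$ and $\omega\eta\to0$, and put $v_0:=\lceil\omega m\rceil$. Treating separately the hospitals that occur in discarded offers, we get
$$\mathbb E\,p_{v_0+1}\le\frac1k\sum_{i\ge0}e^{-i\omega/k}+\frac{\ell\eta v_0}m=o(1).$$
So there is a deterministic $\bar p=o(1)$ such that $p_{v_0+1}\le\bar p$ w.h.p. Put $\bar p_v:=1$ for $v\le v_0$ and $\bar p_v:=\bar p$ for $v>v_0$. The event $\mathcal G$ that $p_v\le\bar p_v$ for all $v$ holds w.h.p., and it does not depend on the window. Put $\xi_v:=\eta+\ell\bar p_v$. Since $v_0=o(s_{\min})$,
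$$\sum_{v\le s_0}\xi_v=o(s_0).\tag{9}$$

Call an entry of $a_v$ *spoiled* if $a_v$ is discarded or some other entry of $a_v$ is live at step $v$. Whether an entry is spoiled does not depend on its own grade. Given a past with $p_v\le\bar p_v$, each entry of $a_v$ is spoiled with probability at most $\xi_v$.

Suppose that $h$ is counted by $Z$ and that neither of its best entries is spoiled. Then both offers belong to $A_s$ throughout the window, and none of their other entries is best in $A_s$. Hence $h$ is counted by $J(A_s)$.

**Claim 4.** Outside an event of probability $O_\delta(1/(mx_0))$, if $\mathcal G$ holds, then only $O(\delta mx_0)$ hospitals counted by $Z$ have a spoiled best entry.

*Proof.* In each use of (D), we intersect the event at step $v$ with $\{p_v\le\bar p_v\}$. This changes nothing on $\mathcal G$. Each step accounts for at most $\ell$ hospitals.

Suppose first that the later of the two best entries is spoiled, and that it lies in $a_v$. Its grade equals the best grade of $I_{v-1}$ at its hospital. The conditional probability that $a_v$ has a spoiled entry with this property is at most $\ell\xi_v/k$. By (9), these bounds sum to $o(mx_0)$. Apply (D) with $M=\delta mx_0$.

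For the earlier entry, let $B_v$ be the set of hospitals that have a good spoiled entry in $I_{v-1}$. The conditional probability that $a_v$ has a good spoiled entry is at most $\ell\theta\xi_v$, and these bounds sum to $o(m)$. By (D), we have $|B_{s_0}|\le\delta m$, except with probability $O_\delta(1/m)$.

If the earlier entry is spoiled and the later entry lies in $a_v$, then the later entry repeats the best grade of a hospital in $B_v$. When $|B_v|\le\delta m$, this has conditional probability at most $\ell\delta/k$. Over $v\le s_0$, these bounds sum to $\delta mx_0$. A third use of (D) proves the claim, since $x_0=O(1)$. ∎

We have $x_0=O(f(x))$ throughout the window. Thus Claims 3 and 4 show that, on $\mathcal G$,
$$J(A_s)\ge(1-O(\delta))\,mf(x)\quad\text{throughout the window},\tag{10}$$
outside an event of probability $O_\delta(k/(m\lambda_0))$.

The values of $\lambda_0$ grow geometrically. Hence the failure probabilities in (8) and (10), summed over the windows in which they are used, total
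$$O_\delta\Bigl(\frac{k^{2/3}}m+\frac k{m\ln k}\Bigr)=o(1).$$
So w.h.p. all these inequalities hold. By (7) and (10), $m-c(A_s)\ge(1-O(\delta))mf(x)$ for $s_{\min}\le s\le s(X)$. It remains to compare $m-c(A_s)$ with $\psi m$.

- If $\lambda\ge k^{2/3}$, then $f(x)=\Omega(k^{-1/3})$, which exceeds $\psi$ for large $k$.
- If $\lambda<k^{2/3}$ and $\ell=1$, then $f(x)=(1-o(1))\lambda/(2k)\ge(1-O(\delta))\psi$, because $\lambda\ge(1-\delta)\ln k$.
- If $\lambda<k^{2/3}$ and $\ell\ge2$, then (7), (8) and (10) give
$$m-c(A_s)\ge(1-O(\delta))\,m\Bigl(\frac\lambda{2k}+\frac{\ell-1}{2\lambda}\Bigr)\ge(1-O(\delta))\,\psi m.$$

Taking $\delta$ sufficiently small proves Lemma 8. ∎
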